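# The Privacy Cost of Making Noisy ArgMax Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of private mechanisms is *stable* if raising $\varepsilon$ never harms a Bayesian analyst. Alvim, Fernandes, McIver, Morgan and Nunes showed that noisy ArgMax is unstable, and asked whether re-encoding a pipeline can restore stability. We determine what this costs for noisy ArgMax when no analyst may lose utility.

Our setting is pure differential privacy with $\varepsilon\le1$, untruncated geometric noise and random tie-breaking. There are $K$ candidates, and each participant approves at most $s$ of them. The best stable replacement multiplies the privacy budget by $\Theta(\min\{s,\sqrt{\log K}\})$. For $s=o(\sqrt{\log K})$ the factor is $(1-o(1))s$, so publishing the entire noisy histogram is asymptotically optimal. The lower bounds also hold for any tie-breaking rule and for truncation to a sufficiently large range. The upper bound comes from a general method for simulating a continuum of mechanisms, exactly, from one private release.

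## 1 Introduction

A curator who raises the privacy parameter $\varepsilon$ gives up some protection, and expects more useful data in return. Alvim et al. [1] formalised this expectation as *stability*, using the refinement order of quantitative information flow. They showed that it fails for several familiar pipelines. One is noisy ArgMax, which perturbs a histogram and reports the position of its tallest bar. They left open whether a different encoding of an unstable pipeline could recover stability.

A repair should not take anything away from the analysts who use the original pipeline. We therefore look for a stable family that is, at each $\varepsilon$, at least as useful as the original for every prior and loss function. The question is how much privacy this must cost.

One repair is always available: omit the post-processor and publish the noisy histogram. If each participant affects one bar, as in [1], this is free. But the attraction of noisy ArgMax is that its budget stays at $\varepsilon$ when a participant contributes to $s$ bars, whereas the histogram's budget grows to $s\varepsilon$. We show that a stable replacement loses essentially all of this advantage when $s$ is small compared with $\sqrt{\log K}$, and that the loss stops growing at that order. To our knowledge, only the elementary bounds $1$ and $s$ on the overhead were available before.

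Our contributions are as follows.

- We prove a **lower bound for all encodings** (Sec. 4). In particular, as $K\to\infty$, reproducing noisy ArgMax at $m\le s$ fixed, distinct privacy levels costs the *sum* of those levels.
- We give a **general construction** that reproduces a smooth family of mechanisms exactly from one purely private release. Its cost is proportional to a private version of the family's length in total variation (Sec. 5).
- We use it to obtain a **matching upper bound**, for untruncated noise and random tie-breaking (Sec. 6).
- We **quantify the instability** itself (Sec. 7). Under a two-point prior, the error in guessing the mode can swing between $0.03$ and $0.47$ a total of $\Omega(\sqrt{\log K})$ times as $\varepsilon$ doubles, and this order is optimal. So the stability for this loss function suggested by the experiment in [1] does not extend to all priors.

## 2 Technical background

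### 2.1 Refinement and utility

A mechanism $M$ maps each input $x$ to a distribution $M(\cdot\mid x)$ on outputs. For a prior $\pi$ and a loss function $\ell$, let $U_\ell(\pi,M)$ be the least expected loss of an analyst who sees the output.

As in [1], we write $M\sqsubseteq M'$ when $M'=M\cdot W$ for some randomised post-processor $W$. On finite input sets this is equivalent to $U_\ell(\pi,M)\le U_\ell(\pi,M')$ for all $\pi$ and $\ell$ [2, 3]. Each of our lower-bound constructions uses finitely many inputs, so it applies under either reading.

### 2.2 Differential privacy

Fix a symmetric adjacency relation on inputs. Call a non-negative function $\phi$ of the input *$\kappa$-private* if $\phi(x)\le e^\kappa\phi(x')$ for all adjacent $x,x'$. Sums and integrals of $\kappa$-private functions are $\kappa$-private. Under products and quotients, the parameters add.

A mechanism is $\kappa$-DP if the probability of every event is $\kappa$-private. Post-processing preserves this property, and the budgets of independent releases add [4].

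### 2.3 Noisy ArgMax

Let $K\ge2$ and $1\le s\le K$. Inputs are histograms $x\in\mathbb N^K$, and $x_i$ is the *height* of candidate $i$. Two histograms are adjacent if one is obtained from the other by adding $1$ to each of at most $s$ bars. This corresponds to adding one participant.

**Definition 1 (Noisy ArgMax).** For $0<\varepsilon\le1$, the perturber $G_\varepsilon$ adds to each bar an independent integer $Z_i$ with $\Pr[Z_i=n]\propto e^{-\varepsilon|n|}$. The pipeline $A_\varepsilon=G_\varepsilon\cdot\mathit{ArgMax}$ reports a maximiser of $x_i+Z_i$, breaking ties uniformly at random.

The pipeline $A_\varepsilon$ is $\varepsilon$-DP for every $s$. This is standard, and App. A includes a proof. For integers $n$, the noise satisfies

$$
\Pr[Z\ge n]\le e^{-\varepsilon n}\quad\text{for all }n,
\qquad
\Pr[Z\ge n]\ge\tfrac12e^{-\varepsilon n}\quad\text{for }n\ge0. \tag{1}
$$

## 3 Stabilisations, and their price

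**Definition 2 (Stabilisation).** A family of mechanisms $(S_\varepsilon)_{0<\varepsilon\le1}$ is a *stabilisation of noisy ArgMax with overhead $c$* if:

1. $S_\varepsilon\sqsubseteq S_{\varepsilon'}$ whenever $\varepsilon'\le\varepsilon$;
2. $S_\varepsilon\sqsubseteq A_\varepsilon$ for every $\varepsilon$;
3. $S_\varepsilon$ is $c\varepsilon$-DP for every $\varepsilon$.

The *price* $c(K,s)$ is the infimum of the possible overheads.

Condition 1 is stability, and condition 2 says that no analyst is worse off. The outputs and internal structure of $S_\varepsilon$ are unrestricted. Together the two conditions give

$$S_\varepsilon\sqsubseteq A_t\qquad\text{for all }t\le\varepsilon. \tag{2}$$

**Theorem 3 (Price of stabilising noisy ArgMax).** For all $K\ge2$ and $1\le s\le K$,

$$
\tfrac1{80}\min\{s,\sqrt{\ln K}\}\;\le\;c(K,s)\;\le\;\min\{s,\;25000\sqrt{\ln K}\}.
$$

Moreover, $c(K,s)\ge s\,(1-60s/\sqrt{\ln K})$.

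We begin with the elementary part.

**Lemma 4 (Elementary bounds).** $1\le c(K,s)\le s$.

*Proof.* The geometric mechanisms form a refinement chain [5], and Kronecker products preserve refinement [1]. Since $G_\varepsilon$ is $s\varepsilon$-DP, the family $(G_\varepsilon)$ is a stabilisation with overhead $s$.

Conversely, overhead $c$ makes $A_\varepsilon$ a $c\varepsilon$-DP mechanism. Compare the zero histogram with the one having $d$ votes for candidate 2 and no others. For $0<u<\varepsilon$,

$$1/K=A_\varepsilon(1\mid0)\le e^{c\varepsilon d}\Pr[Z_1-Z_2\ge d]\le e^{(c\varepsilon-u)d}\,\mathbb E e^{u(Z_1-Z_2)}.$$

The expectation is finite. Letting $d\to\infty$ gives $c\varepsilon\ge u$, and hence $c\ge1$. ∎

## 4 A lower bound for every encoding

We construct histograms on which changing the privacy level changes *which part of the data* noisy ArgMax reveals. By (2), a stabilisation must reveal all these parts together.

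### 4.1 When a group of candidates wins

At level $t$, call $e^{tx_i}$ the *weight* of candidate $i$. For $g\ge2$ put $\delta(g)=45ge^{-g}$.

**Lemma 5 (Favourites win).** Let $0<t\le1$ and $g\ge2$. Consider a random histogram in which some candidates are marked as *favourites*, the pairs (height, mark) being independent across candidates. Suppose that:

- every favourite has the same fixed height $h$;
- the expected number of favourites is at least $\lambda$, where $\lambda\ge2g$;
- the expected total weight of the other candidates is at most $8e^{-g}\lambda e^{th}$.

Then, with probability at least $1-\delta(g)$, every maximiser of the noisy histogram at level $t$ is a favourite.

*Proof.* Since $t\le1$, there is an integer $\theta\ge h$ with $2g\le\lambda e^{-t(\theta-h)}\le2eg$.

The events "$i$ is a favourite and $x_i+Z_i\ge\theta$" are independent. By (1) their probabilities sum to at least $g$, so the probability that none occurs is at most $e^{-g}$.

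By (1) and a union bound, some other candidate reaches $\theta$ with probability at most $8e^{-g}\cdot2eg$. The two bounds sum to at most $\delta(g)$. ∎

### 4.2 Staircase histograms

Fix $g\ge2$, $\tau>0$ and levels $1\ge t_1>\dots>t_m$ such that

$$t_j-t_{j+1}\ge\tau,\qquad t_m\ge2\tau,\qquad \ln K\ge5mg\,t_1/\tau. \tag{3}$$

Let $D=\lceil g/\tau\rceil$. Since $g/\tau\ge4$, we have $D\le5g/(4\tau)$. Consequently

$$K\ge e^{4mDt_1},\qquad Dt_j\ge2g,\qquad D|t_j-t_k|\ge g|j-k|. \tag{4}$$

The staircase has $m$ steps, which get lower and wider. Their heights $h_j$ and widths $\lambda_j$ are

$$h_j=h-4D(j-1),\qquad \lambda_1=e^g,\qquad\lambda_{j+1}=\lambda_j\,e^{2D(t_j+t_{j+1})}.$$

Write $w_j=\lambda_je^{t_jh_j}$. Choose the integer $h$ large enough that $h_m>D$ and $K\le e^{-g}w_j$ for all $j$.

At level $t_j$, step $j$ outweighs every other step:

$$\lambda_ke^{t_jh_k}\le w_j\,e^{-2D|t_j-t_k|}. \tag{5}$$

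Indeed, passing from step $l$ to step $l+1$ multiplies the left side by $e^{2D(t_l+t_{l+1}-2t_j)}$. If $k>j$, the factors from $j$ to $k$ are all at most $1$, and the last is at most $e^{-2D(t_j-t_k)}$. If $k<j$, the factors from $k$ to $j$ are all at least $1$, and the first is at least $e^{2D(t_k-t_j)}$.

We now hide each step in a larger block of candidates. Put $p_j=e^{g-Dt_j}\le1/2$. Block $j$ has $n_j=\lceil\lambda_j/p_j\rceil$ candidates. Each is independently *raised*, to height $h_j$, with probability $p_j$, and otherwise has height $h_j-D$. Candidates outside the blocks have height $0$.

There is room for disjoint blocks, because $n_j\le2e^{(4j-3)Dt_1}$ and so

$$\sum_jn_j\le4e^{(4m-3)Dt_1}\le K/4. \tag{6}$$

**Lemma 6 (Each level reads its own block).** On this random histogram, $A_{t_j}$ reports a raised candidate of block $j$ with probability at least $1-\delta(g)$.

*Proof.* Take the raised candidates of block $j$ as the favourites. Their expected number is at least $\lambda_j\ge e^g\ge2g$. By (4) and (5), the other expected weights are bounded as follows.

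- The raised candidates of a block $k\ne j$ contribute at most $2\lambda_ke^{t_jh_k}\le2w_je^{-2g|j-k|}$.
- The unraised candidates of any block $k$ contribute at most
$$2\lambda_ke^{t_jh_k}\,e^{D(t_k-t_j)-g}\le2w_je^{-g-g|j-k|}.$$
- The candidates outside the blocks contribute at most $K\le e^{-g}w_j$.

For $g\ge2$ the total is at most $5e^{-g}w_j$, so Lemma 5 applies. ∎

### 4.3 The budgets must add

**Theorem 7 (Lower bound).** Assume (3) and $m\le s$. Let $T$ be a $\beta$-DP mechanism. Suppose that for each $j$ some post-processing of $T$ is within total variation distance $\eta$ of $A_{t_j}$ on every histogram. Then

$$\beta\;\ge\;(1-\delta(g)-\eta)\sum_{j=1}^mt_j\;-\;2m\tau.$$

*Proof.* Run $T$ once on the random histogram, and apply all $m$ post-processors to obtain $Y=(Y_1,\dots,Y_m)$. If $Y_j$ is outside block $j$, replace it by a fixed member of that block. The resulting $Y$ is $\beta$-DP. Let $B_j$ be $1$ if $Y_j$ is raised and $0$ otherwise. By Lemma 6,

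$$\Pr[B_j=1]\ge1-\delta(g)-\eta.$$

Fix a tuple $y$ and a vector $b\in\{0,1\}^m$, and condition on the heights of all candidates other than $y_1,\dots,y_m$. Compare the histogram in which $y_j$ is raised exactly when $b_j=1$ with the one in which no $y_j$ is raised.

These histograms differ by $D$ participants, each approving at most $m\le s$ candidates. Their prior probabilities have ratio $\prod_jr_j^{-b_j}$, where $r_j=(1-p_j)/p_j$. Averaging over the other heights therefore gives

$$\Pr[Y=y,\,B=b]\prod_jr_j^{b_j}\le e^{\beta D}\Pr[Y=y,\,B=0].$$

Summing over $y$ and $b$ yields $\mathbb E\prod_jr_j^{B_j}\le2^me^{\beta D}$. By Jensen's inequality,

$$\sum_j\Pr[B_j=1]\ln r_j\le\beta D+m\ln2.$$

Now substitute $\ln r_j\ge Dt_j-g-\ln2$, divide by $D$, and use $(g+\ln4)/D\le2\tau$. ∎

**Corollary 8 (Independent runs are asymptotically optimal).** Fix levels $1\ge t_1>\dots>t_m>0$ and let $s\ge m$. As $K\to\infty$, the least budget of a mechanism $T$ with $T\sqsubseteq A_{t_j}$ for all $j$ tends to $\sum_jt_j$.

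*Proof.* Independent runs achieve this budget. For the converse, apply Theorem 7 with $g=\sqrt{\ln K}$ and $\tau=5mt_1/\sqrt{\ln K}$. ∎

*Proof of the lower bounds in Theorem 3.* Fix $\varepsilon$, $m\le s$ and $0<\gamma\le1/3$, and take

$$\tau=\gamma\varepsilon/m,\qquad t_j=\varepsilon-(j-1)\tau. \tag{7}$$

Then (3) holds whenever $\ln K\ge5gm^2/\gamma$, and Theorem 7 gives

$$\beta\ge m\varepsilon\,(1-\delta(g)-\eta-3\gamma). \tag{8}$$

By (2), this applies to $T=S_\varepsilon$ with $\eta=0$.

First choose $g=10$, $\gamma=1/8$ and $m=\min\{s,\lfloor\sqrt{\ln K}/20\rfloor\}$. If $m\ge1$, then $\delta(10)<0.021$ gives $c(K,s)\ge m/2\ge\frac1{80}\min\{s,\sqrt{\ln K}\}$. If $m=0$, use Lemma 4.

Next choose $m=s$, $g=\sqrt{\ln K/5}\,/s$ and $\gamma=1/g$. If $g\ge3$, then $\delta(g)\le21/g$, and (8) gives

$$c(K,s)\ge s(1-24/g)\ge s(1-60s/\sqrt{\ln K}).$$

If $g<3$, the last expression is negative and there is nothing to prove. ∎

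These bounds are robust in two ways. First, (8) still gives overhead $m/2$ in the first choice of parameters if (2) holds only up to total variation error $\eta=1/10$.

Second, the proof of Lemma 5 uses only the event that a favourite reaches $\theta$ and nobody else does. This event is unaffected by tie-breaking, or by truncation to $[0,N]$ when $1\le\theta\le N$. So Theorem 7 also applies to the implementation in [1], which truncates and prefers the first maximiser, once $N$ is large enough in terms of $K$ and the other parameters.

## 5 Reproducing a whole family from one release

In this section the input set and its adjacency relation are arbitrary. Let $(P_t)$ be a family of mechanisms with a common finite output set, indexed by a compact interval. Assume each $P_t(i\mid x)$ is positive and continuously differentiable in $t$. We usually omit $x$.

**Definition 9 (Private flow).** A *$\kappa$-private flow of length at most $\Lambda$* consists of positive functions $I_t(i\mid x)$ and $O_t(i\mid x)$, continuous in $t$, such that:

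1. $\partial_tP_t(i)=I_t(i)-O_t(i)$;
2. $P_t(i)$, $I_t(i)$ and $O_t(i)$ are $\kappa$-private for all $t$ and $i$;
3. the total rate $\rho_t=\sum_iO_t(i)=\sum_iI_t(i)$ satisfies $\int\rho_t\,dt\le\Lambda$ on every input.

Thus $I$ and $O$ are the rates at which probability enters and leaves each output. Without condition 2, the infimum of $\int\rho_t\,dt$ would be the length of the curve $t\mapsto P_t$ in total variation.

**Theorem 10 (Simulation from a private flow).** If $(P_t)$ has a $\kappa$-private flow of length at most $\Lambda$, where $\Lambda\ge1$, then there is a $241\Lambda\kappa$-DP mechanism $T$ with $T\sqsubseteq P_t$ for every $t$.

We rescale the interval to $[0,1]$. The proof first couples all the $P_t$ so that the output rarely changes with $t$. It then bounds the number of changes that are released, without disturbing any marginal.

### 5.1 A coupling with few switches

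An *itinerary* divides $[0,1]$ into finitely many consecutive intervals, called *stays*, and labels each with an output. The boundaries between stays are *switches*. Consecutive labels may be equal. Each stay includes its left endpoint, and the last also includes $1$.

The obvious coupling leaves output $i$ at rate $O_t(i)/P_t(i)$. Its survival probabilities are exponentials of private quantities, and these need not be private. We use reciprocals instead. For $a\le t$ define

$$H_i(a,t)=\frac1{P_a(i)}+\int_a^t\frac{O_v(i)}{P_v(i)^2}\,dv.$$

This function is $3\kappa$-private. It satisfies

$$\partial_tH_i=\frac{O_t(i)}{P_t(i)^2},\qquad\partial_aH_i=-\frac{I_a(i)}{P_a(i)^2}.$$

Generate the stays one after another. The first stay has label $i$ and lasts beyond $t$ with probability $u_*(i,t)$. A stay beginning at a switch $a$ does so with probability $u_a(i,t)$, independently of the past. Here

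$$u_*(i,t)=\frac1{H_i(0,t)},\qquad u_a(i,t)=\frac{I_a(i)}{\rho_a\,P_a(i)^2\,H_i(a,t)^2}.$$

A stay that lasts beyond $1$ is the final one. These rules define distributions: both functions decrease in $t$, and their initial values $P_0(i)$ and $I_a(i)/\rho_a$ each sum to $1$ over $i$.

The densities for a stay to have label $i$ and end at $t$ are $k=-\partial_tu$, that is,

$$k_*(i,t)=\frac{O_t(i)}{P_t(i)^2H_i(0,t)^2},\qquad 
k_a(i,t)=\frac{2\,I_a(i)\,O_t(i)}{\rho_a\,P_a(i)^2\,P_t(i)^2\,H_i(a,t)^3}.$$

Counting factors shows that $u_*,u_a,k_*,k_a$ are all $16\kappa$-private. We call them the *stay factors*.

**Lemma 11 (Exact marginals).** The switches of this process have intensity $\rho_t$, so their expected number is at most $\Lambda$. The label at time $t$ has distribution $P_t$.

*Proof.* We have $\rho_au_a(i,t)=\partial_a(1/H_i(a,t))$ and $1/H_i(t,t)=P_t(i)$. Therefore

$$u_*(i,t)+\int_0^t\rho_au_a(i,t)\,da=P_t(i). \tag{9}$$

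Differentiate in $t$ and use $\rho_tu_t(i,t)=I_t(i)$, obtaining

$$k_*(i,t)+\int_0^t\rho_ak_a(i,t)\,da=O_t(i).$$

Summing over $i$ shows that $\rho$ solves the renewal equation

$$r(t)=\sum_ik_*(i,t)+\int_0^tr(a)\sum_ik_a(i,t)\,da.$$

For a fixed input, both sums over $i$ are bounded by some $C$. Iterating this equation therefore gives a unique bounded solution, as a series whose $n$th term is at most $C^n/(n-1)!$. That term is the density of the $n$th switch. So the intensity of switches is $\rho$, and there are almost surely finitely many.

The left side of (9) is now the probability of label $i$ at time $t$, split according to the last switch before $t$. ∎

### 5.2 Cutting and patching

Releasing the itinerary need not give pure privacy, because its number of stays is unbounded. Discarding long itineraries would change the marginals. We release a short itinerary together with one short *patch*, which corrects the error exactly.

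*Proof of Theorem 10.* Let $M=\lceil4\Lambda\rceil\le5\Lambda$. Draw an itinerary, with $n$ switches say, and an independent uniform $L\in\{1,\dots,M\}$. Cut the itinerary at those of its switches numbered $L,L+M,L+2M,\dots$. Given the itinerary, each switch is cut with probability $1/M$. We define two measures from this experiment.

*Uncut itineraries.* Let $F$ be the law of the itinerary restricted to the event that there is no cut. Its total mass $\omega$ is at least $1-\mathbb En/M\ge3/4$.

Densities below are with respect to counting measure on labels and Lebesgue measure on times. The density of $F$ vanishes for $n\ge M$. Otherwise it is $1-n/M$ times a product of $n+1\le M$ stay factors. So this density and $\omega$ are both $16M\kappa$-private, and sampling from $F/\omega$ is $32M\kappa$-DP.

*Pieces.* If there is a cut, the itinerary falls into pieces, each a labelled subinterval of $[0,1]$. Let $Q(E)$ be the expected number of such pieces belonging to a set $E$. An uncut itinerary contributes none. There are at most twice as many pieces as cuts, so the total mass $q$ of $Q$ is at most $2\,\mathbb En/M\le1/2$.

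By Lemma 11, cuts have intensity $\rho_a/M$. The density of $Q$ is therefore as follows.

| Piece | Number of stays | Density |
|---|---|---|
| from $0$ to the first cut | at most $M$ | $\frac1M\times$ product of its stay factors |
| from a cut $a$ to the next cut | exactly $M$ | $\frac{\rho_a}M\times$ product of its stay factors |
| from the last cut $a$ to $1$ | at most $M$ | $\frac{\rho_a}M\times$ product of its stay factors |

This density is $(16M+1)\kappa$-private, and hence so is $q$. The same holds for $1-q$, because $(1-q)/(1-q')\le q'/q$ whenever $0<q\le q'\le1/2$.

*The mechanism.* $T$ releases two independent objects:

- an itinerary $\Gamma$ drawn from $F/\omega$;
- a patch $\Pi$, which is empty with probability $1-q$ and otherwise is drawn from $Q/q$.

Its budget is at most $(48M+1)\kappa\le241\Lambda\kappa$.

*The witness.* To simulate $P_t$, report the label of $\Pi$ at $t$ if $\Pi$ covers $t$. Otherwise report the label of $\Gamma$ at $t$.

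Exactly one piece of a cut itinerary covers $t$. So the probability that $\Pi$ covers $t$ with label $i$ equals the probability, in the cutting experiment, of a cut together with label $i$ at $t$. In particular, $\Pi$ misses $t$ with probability $\omega$. The witness thus reports $i$ with probability

$$
\Pr[\text{cut, label }i\text{ at }t]+\omega\cdot\frac{\Pr[\text{no cut, label }i\text{ at }t]}{\omega}=P_t(i),
$$

by Lemma 11. ∎

## 6 Stabilising noisy ArgMax

Write $P_t(i)=A_t(i\mid x)$. As $t$ increases, probability moves from lower candidates to higher ones. The next lemma, proved in App. A, describes the rates.

**Lemma 12 (Exchange rates).** For $0<t\le1$, the probability $P_t(i)$ is $t$-private. There are positive, $4t$-private functions $J_{ij}=J_{ji}$, continuous in $t$, such that

$$t\,\partial_tP_t(i)=\sum_{j\ne i}J_{ij}\,(x_i-x_j),\qquad\sum_{i<j}J_{ij}\le\frac{et}2.$$

**Lemma 13 (A short flow).** For $0<\varepsilon\le1$, the family $(A_t)_{\varepsilon/2\le t\le\varepsilon}$ has a $5\varepsilon$-private flow of length at most $5\sqrt{\ln K}$.

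*Proof.* Define

$$I_t(i)=\frac1t\sum_{j\ne i}J_{ij}\Big((x_i-x_j)^++\frac1t\Big),\qquad
O_t(i)=\frac1t\sum_{j\ne i}J_{ij}\Big((x_j-x_i)^++\frac1t\Big).$$

Their difference is $\partial_tP_t(i)$. Between adjacent histograms, $x_i-x_j$ changes by at most $1$, so each bracket changes by a factor of at most $1+t$. Hence $I$ and $O$ are $5t$-private.

Let $\mu(t)=\sum_ix_iP_t(i)$ be the expected height of the winner. Lemma 12 gives

$$t\mu'(t)=\sum_{i<j}J_{ij}(x_i-x_j)^2.$$

By Cauchy–Schwarz,

$$\rho_t=\frac1t\sum_{i<j}J_{ij}\Big(|x_i-x_j|+\frac2t\Big)\le\sqrt{\frac{e\,\mu'(t)}2}+\frac et.$$

The winner's noisy height is at least that of a fixed tallest candidate, whose noise has mean zero. With (1), this gives

$$0\le\max_ix_i-\mu(t)\le\mathbb E\max_iZ_i\le\sum_{n\ge1}\min\{1,Ke^{-tn}\}\le\frac{1+\ln K}t.$$

So $\mu(\varepsilon)-\mu(\varepsilon/2)\le2(1+\ln K)/\varepsilon$. Applying Cauchy–Schwarz again,

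$$\int_{\varepsilon/2}^\varepsilon\rho_t\,dt\le\sqrt{\frac{e(1+\ln K)}2}+e\ln2\le5\sqrt{\ln K}.\qquad∎$$

*Proof of the upper bound in Theorem 3.* By Theorem 10 and Lemma 13, for each integer $k\ge0$ there is a mechanism $T_k$ with budget $6025\cdot2^{-k}\sqrt{\ln K}$ such that $T_k\sqsubseteq A_t$ for all $t\in[2^{-k-1},2^{-k}]$.

Let $S_\varepsilon$ release independent runs of all the $T_k$ with $2^{-k}<2\varepsilon$. Lowering $\varepsilon$ only deletes components, so the family is stable. One component has $2^{-k}\in[\varepsilon,2\varepsilon)$, and it simulates $A_\varepsilon$.

The values $2^{-k}$ that are used sum to less than $4\varepsilon$. So every finite set of components has budget at most $24100\,\varepsilon\sqrt{\ln K}$, and the monotone class theorem extends this bound to the whole release. Together with Lemma 4, this completes the proof. ∎

The same argument covers another standard selection rule.

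**Corollary 14 (Exponential mechanism).** Replace $A_t$ by the exponential mechanism $P_t(i)\propto e^{tx_i}$ [6]. For $s\ge\sqrt{\ln K}$, its price is $\Theta(\sqrt{\log K})$.

*Proof.* This mechanism is ArgMax after Gumbel noise with $\Pr[Z\ge n]=1-\exp(-e^{-tn})$. That noise satisfies (1), so Sec. 4 applies, as does the proof that the price is at least $1$.

For the upper bound, $P_t(i)$ is $t$-private, because adding a participant multiplies both its numerator and its denominator by factors in $[1,e^t]$. Direct differentiation gives Lemma 12 with $J_{ij}=tP_t(i)P_t(j)$. Finally, $t(\max_ix_i-\mu(t))$ is at most the entropy of $P_t$, and hence at most $\ln K$. The rest is unchanged. ∎

## 7 How unstable is noisy ArgMax?

The loss function $\mathit{ama}$ of [1] is $0$ for a correct guess of the mode and $1$ otherwise. An experiment there, with a uniform prior, suggests that noisy ArgMax is $\mathit{ama}$-stable. That property requires monotone utility for every prior, and it already fails with three candidates.

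If $\pi$ is uniform on two histograms $x,x'$ with different unique modes, then

$$U_{\mathit{ama}}(\pi,A_t)=\tfrac12\big(1-\mathrm{TV}(A_t(\cdot\mid x),A_t(\cdot\mid x'))\big). \tag{10}$$

Take $a=n^4$, $b=n^2$ and

$$x=(3a+1,\;3a,\;0),\qquad x'=(2a+b,\;2a+b+1,\;2a-2b).$$

Let $n\to\infty$, and recall that $tZ$ tends to a Laplace variable as $t\to0$. At $t=n^{-3}$, the output distributions tend to $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$, so the loss tends to $1/3$. At the less private level $t=1/n$, both tend to $(\frac12,\frac12,0)$, so the loss tends to $1/2$.

With more candidates, such reversals can be almost total and can recur.

**Theorem 15 (Oscillation of utility).** Let $0<\varepsilon\le1$.

1. For every finitely supported prior $\pi$ and every loss $\ell$ with values in $[0,1]$, the function $t\mapsto U_\ell(\pi,A_t)$ has total variation at most $5\sqrt{\ln K}$ on $[\varepsilon/2,\varepsilon]$.
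2. Suppose $m=\lfloor\sqrt{\ln K}/20\rfloor\ge2$. There are a prior $\pi$ on two histograms with equal totals, and levels $\varepsilon=t_1>\dots>t_m\ge7\varepsilon/8$, such that $U_{\mathit{ama}}(\pi,A_{t_j})$ is at least $0.47$ for odd $j$ and at most $0.03$ for even $j$.

*Proof.* (1) Between levels $t<t'$, the loss changes by at most the prior average of $\mathrm{TV}(P_t,P_{t'})$. This distance is at most $\int_t^{t'}\rho_v\,dv$, so Lemma 13 applies.

(2) Use the staircase with the levels (7), $g=10$ and $\gamma=1/8$. Let $x$ have $\lceil\lambda_j\rceil$ candidates at height $h_j$ for each $j$, one *leader* at height $h+1$, and all others at $0$. Obtain $x'$ by moving the leader and the even-numbered steps to previously empty bars. There is room by (6). Let $\pi$ be uniform on $x$ and $x'$, whose modes differ.

At level $t_j$, by (5), the leader has weight at most $e^{1-g}w_j$. The other steps together have weight at most $e^{-g}w_j$, as do the empty bars. By Lemma 5, on either input all maximisers lie in step $j$, except with probability $\delta(10)<0.03$.

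For even $j$, the two versions of step $j$ are disjoint, so the total variation distance exceeds $0.94$. For odd $j$, they coincide. Running both inputs with the same noise and the same tie-breaking order then shows that the distance is below $0.06$. Now apply (10). ∎

## 8 Discussion

The staircase explains why instability is expensive to remove. Noisy ArgMax at nearby levels can answer unrelated questions about the data. Each answer is valuable to some analyst, and a stable family may never withdraw one as $\varepsilon$ grows. At most about $\sqrt{\log K}$ such questions fit into one doubling of $\varepsilon$, and one participant can affect $s$ of them.

The results have three limitations. The constants are not optimised, and Theorem 3 improves on Lemma 4 only for extremely large $K$. The $O(\sqrt{\log K})$ upper bound is not proved for truncated noise or for first-maximiser tie-breaking. Finally, we protect every analyst under pure privacy. Protecting one analyst, or allowing approximate privacy, gives different problems that we do not settle.

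## 9 Related work

Stability, the instability of noisy ArgMax and the question of re-encoding are due to Alvim et al. [1]. Their negative result shows that one particular refinement fails. Theorem 7 is a quantitative bound on every possible replacement.

The closest line of work is *gradual release*. Koufogiannis, Han and Pappas [7] showed that Laplace releases at several levels can be coupled so that together they cost only the largest budget. Andersson et al. [8] treated a large class of additive mechanisms and their post-processings. Applied to noisy ArgMax, that approach pays the budget $s\varepsilon$ of the underlying histogram. Wang et al. [9] gave an explicit coupling for geometric noise, and showed that the corresponding additive transformations can fail to exist for discrete Gaussian and staircase noise. Corollary 8 exhibits the opposite extreme to [7]: a standard mechanism for which, asymptotically, no coupling improves on independent runs. The last step of Sec. 6 is the usual doubling of $\varepsilon$ (see [10]). On its own, doubling reproduces the original mechanism only at the levels that are run.

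The counting argument in Theorem 7 follows the packing method [11] and the max-information bound for pure privacy [12]. Steinke and Ullman [13] proved lower bounds for privately selecting several high-scoring candidates. The new ingredient here is the staircase, which makes different levels of a single selection mechanism perform separate selections.

The order $\sqrt{\log K}$, and the use of Cauchy–Schwarz to obtain it, have a precedent in the adaptive cooling schedules of Štefankovič, Vempala and Vigoda [14] for Gibbs distributions. Rarely switching couplings go back at least to the shrinking dartboard algorithm [15], and are used in private online learning [16, 17]. Those private algorithms cap the number of switches and tolerate a small error in the marginals. Refinement allows no such error, which is why Sec. 5 uses reciprocal survival probabilities and a patch.

## 10 Conclusions

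Noisy ArgMax can be made stable without harming any analyst. In the setting of Sec. 2, the least factor by which its budget must grow is $\Theta(\min\{s,\sqrt{\log K}\})$, and for $s=o(\sqrt{\log K})$ no encoding asymptotically beats the full noisy histogram. Theorem 10 applies to any family with a private flow, so it reduces upper bounds for other unstable pipelines to estimating the length of such a flow.

## Appendix A: Proof of Lemma 12

**Removing ties.** Put $\alpha=e^{-t}$. Add to each $Z_i$ an independent fraction in $[0,1)$ with density $t\alpha^u/(1-\alpha)$. These fractions are identically distributed, so they break ties uniformly and do nothing else.

Write $v=n+u$ with $n\in\mathbb Z$ and $0\le u<1$. The combined noise has density and distribution function

$$
f(v)=\frac{t\,\alpha^{|n|+u}}{1+\alpha},\qquad
\Phi(v)=\begin{cases}1-\dfrac{\alpha^{n+u}}{1+\alpha}&n\ge0,\\[2ex]
\alpha^{-n}\Big(1-\dfrac{\alpha^u}{1+\alpha}\Big)&n\le0.\end{cases}
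$$

We use three properties of these functions.

(a) $f(v\pm1)\le e^tf(v)$.

(b) $f\le t(1-\Phi)$. For $v\ge0$ this is an equality. For $v<0$ we have $f(v)\le f(0)=t(1-\Phi(0))\le t(1-\Phi(v))$.

(c) Differentiating the two formulas for $\Phi$ gives

$$
\frac{t\,\partial_t\Phi(v)}{f(v)}=\psi_u(n)+u-\frac\alpha{1+\alpha},\qquad
\psi_u(n)=\begin{cases}n&n\ge0,\\ \big((1+\alpha)\alpha^{-u}-1\big)\,n&n\le0.\end{cases}
$$

Both slopes of $\psi_u$ lie in $[e^{-t},e^t]$.

Let $f_i(v)=f(v-x_i)$ and $\Phi_i(v)=\Phi(v-x_i)$. Then $P_t(i)$, and an auxiliary quantity $R_{ij}$, are given by

$$P_t(i)=\int f_i\prod_{l\ne i}\Phi_l\,dv,\qquad R_{ij}=\int f_if_j\prod_{l\ne i,j}\Phi_l\,dv.$$

**Privacy.** Suppose $x\le x'\le x+\mathbf1$ coordinatewise. In passing from $x$ to $x'$, no factor $\Phi_l$ increases, and by (a) each density factor grows by at most $e^t$. So $P_t(i)$ grows by a factor of at most $e^t$, and $R_{ij}$ by at most $e^{2t}$.

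The same argument applies in passing from $x'$ to $x+\mathbf1$, and both integrals have the same value at $x+\mathbf1$ as at $x$. Hence $P_t(i)$ is $t$-private and $R_{ij}$ is $2t$-private.

**Total rate.** Let $\Psi_i=\prod_{l\ne i}\Phi_l$, the distribution function of the largest noisy height other than that of $i$. By (b),

$$\sum_{j\ne i}R_{ij}=\int f_i\,d\Psi_i\le t\int(1-\Phi_i)\,d\Psi_i=tP_t(i).$$

Therefore $\sum_{i<j}R_{ij}\le t/2$.

**The derivative.** Both $f$ and $\partial_tf$ decay exponentially in $|v|$, locally uniformly in $t$, so we may differentiate under the integral. The function $\partial_t\Phi$ is absolutely continuous in $v$, has derivative $\partial_tf$, and vanishes at $\pm\infty$. Integrating the term containing $\partial_tf_i$ by parts gives

$$\partial_tP_t(i)=\sum_{j\ne i}\int\big(f_i\,\partial_t\Phi_j-f_j\,\partial_t\Phi_i\big)\prod_{l\ne i,j}\Phi_l\,dv.$$

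Heights are integers, so $v-x_i$ and $v-x_j$ have the same fractional part. By (c),

$$t\Big(\frac{\partial_t\Phi_j}{f_j}-\frac{\partial_t\Phi_i}{f_i}\Big)=\psi_u(n-x_j)-\psi_u(n-x_i)=\chi_{ij}(v)\,(x_i-x_j),$$

where $\chi_{ij}=\chi_{ji}\in[e^{-t},e^t]$ is a difference quotient of $\psi_u$. If $x_i=x_j$, set $\chi_{ij}=1$. Define

$$J_{ij}=\int\chi_{ij}\,f_if_j\prod_{l\ne i,j}\Phi_l\,dv.$$

This is positive, symmetric and continuous in $t$, and it gives the stated formula for $t\,\partial_tP_t(i)$. It lies within a factor $e^t$ of $R_{ij}$ on every input. It is therefore $4t$-private, and $\sum_{i<j}J_{ij}\le e^tt/2\le et/2$. ∎
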